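# The Price of a Permutation in Minimax Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal transport (OT) problem between two clouds of $n$ points is always solved by a permutation. This is no longer true for minimax OT, where an adversary picks a Mahalanobis cost in a Schatten $p$-ball and splitting mass is a way to hedge against that choice. We ask how much is lost by insisting on a permutation. For clouds in the unit ball of $\mathbb R^d$, we determine the worst-case loss for all $n$ and $d$, up to factors that depend only on $p$. The loss decays polynomially in $n$, uniformly in the dimension. Its supremum over $d$ is of order $n^{-1/3}(\log n)^{-1/6}$ for the Frobenius ball and $(n\log n)^{-3/7}$ for the trace ball, which defines the subspace robust Wasserstein distance with $k=1$. The exponent is discontinuous at the latter case: it tends to $1/2$ as $p\downarrow1$, but equals $3/7$ at $p=1$.

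## 1. Introduction

When two collections of objects are compared, the desired output is often a one-to-one correspondence: each sample gets one partner, each particle one destination. Optimal transport provides this at no extra cost. Although its feasible set allows a point to be divided among several targets, the theorem of Birkhoff (1946) ensures that some optimal plan between equally large, uniformly weighted clouds divides nothing.

Dhouib et al. (2020) make OT robust to the choice of the ground metric by optimizing the plan against the worst cost in a convex set. Their main example is a Schatten ball of Mahalanobis costs, which interpolates between classical OT and the subspace robust Wasserstein (SRW) distance of Paty & Cuturi (2019). Their cutting-set solver collects solutions of ordinary OT problems, which can be taken to be permutations, but it returns a mixture of them.

In this paper, we ask how much better this mixture can be than the best single permutation. Our answer has three parts. First, we show that every plan can be rounded to a permutation with a loss that is polynomially small in $n$ in every dimension. Second, we construct clouds on which no permutation does better, including the logarithmic factors. Finally, we deduce how the loss changes along the interpolation from OT to SRW, and find that the SRW endpoint obeys a law of its own.

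Section 2 recalls the setting and earlier work. Section 3 states the results and explains the ideas behind them, and Section 4 concludes. Complete proofs are in the supplementary material that follows the references.

## 2. Preliminary Knowledge

**Notation** We write $|v|$ for the Euclidean norm, $v^{\otimes2}=vv^T$, and $\|\cdot\|_q$ for the Schatten $q$-norm. Throughout, $1/p+1/q=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$.

**Optimal transport** Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be points of $\mathbb R^d$, with repetitions allowed, each of mass $1/n$. The transport plans are the matrices $P/n$ with $P$ in the set $\mathcal D_n$ of doubly stochastic matrices. Put
$$U_P=\sum_{i,j}P_{ij}(x_i-y_j)^{\otimes2},\qquad U_\sigma=\sum_i(x_i-y_{\sigma(i)})^{\otimes2}$$
for $P\in\mathcal D_n$ and a permutation $\sigma$. Then $U_P/n$ is the second-order displacement matrix of the plan, and $W_2^2=\min_P\operatorname{Tr}U_P/n$.

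**Minimax OT** Let $\mathcal C_p$ be the set of costs $(x-y)^TM(x-y)$ with $M$ positive semi-definite (PSD) and $\|M\|_p\le1$. By Proposition 1 of Dhouib et al. (2020), the robust Kantorovich problem over $\mathcal C_p$ has value
$$\mathrm{RKP}=\frac1n\min_{P\in\mathcal D_n}\|U_P\|_q .$$
This is $W_2^2$ for $q=1$ and the squared SRW distance $\mathcal S_1^2$ for $q=\infty$. Peyré (2026) develops the geometry of these distances, relates $q=\infty$ to the Muon optimizer, and discusses the restriction to Monge maps. Vasan (2025) shows that, uniformly in the dimension, empirical measures converge in $\mathcal S_1$ only at a logarithmic rate. We know of no earlier estimate of the loss caused by the restriction to permutations.

**Other related work** The closest results concern rounding fractional matchings under linear side constraints. Arora et al. (2002) and Chekuri et al. (2011) merge two matchings by cutting their alternating cycles into arcs and choosing randomly on each arc. Grandoni et al. (2014) choose the cuts by a topological splitting theorem. Transplanted to our setting, these methods give a loss of $O(n^{-1/3})$ for $q\ge2$ and of $O(d^2/n)$, respectively, and we build on both. Our theorem improves the first bound by a power of $n$ for every $q>2$, and by a logarithmic factor for $q=2$. It improves the second by a logarithmic factor, and it shows that nothing more can be gained.

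Haqi & Oveis Gharan (2026) round fractional matchings with a multiplicative guarantee on all cuts, and Breitung et al. (2026) round doubly stochastic matrices for graph distances. These objectives differ from ours.

## 3. Robust Optimal Transport without Mass Splitting

### 3.1. Problem formulation

We define the robust Monge problem and its worst-case gap by
$$\mathrm{RMP}=\frac1n\min_\sigma\|U_\sigma\|_q,\qquad G_q(n,d)=\sup\,(\mathrm{RMP}-\mathrm{RKP}),$$
where the supremum is over all pairs of $n$-point clouds in the unit ball of $\mathbb R^d$. For a ball of radius $R$, the gap is multiplied by $R^2$.

The minimax theorem and Birkhoff's theorem give $n\,\mathrm{RKP}=\max_M\min_\sigma\langle U_\sigma,M\rangle$, whereas $n\,\mathrm{RMP}=\min_\sigma\max_M\langle U_\sigma,M\rangle$. Thus $G_q$ also measures what the adversary gains by seeing the permutation before choosing the metric. It vanishes if $q=1$ or $d=1$. In the other cases with $n\ge2$ it is positive, by an elementary example for which we claim no novelty.

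**Example 1.** Take sources $\pm e_1$, targets $\pm e_2$, and $n-2$ further sources and targets at $3e_1$. Dividing each of $\pm e_1$ equally between $\pm e_2$ gives $\|U_P\|_q=2^{1+1/q}$. A permutation either has $U_\sigma=2(e_1\pm e_2)^{\otimes2}$ or contains a displacement of length at least $2$, so $\|U_\sigma\|_q\ge4$. After rescaling, $nG_q(n,d)\ge(4-2^{1+1/q})/9$ for all $n,d\ge2$.

### 3.2. Size of the gap

For $n,d\ge2$, let $L=(\log n)^{1/p}$ and
$$f_1=\frac{d^2}{(\log d)^{1/p}},\quad f_2=\Big(\frac{n\,d^{1/q}}{L}\Big)^{1/2},\quad f_3=\Big(\frac{n^p}{L}\Big)^{\frac1{p+1}},\quad f_4=\frac{n^{4/7}}{(\log n)^{3/7}} .$$
Define
$$F_q(n,d)=\begin{cases}\min\{f_1,f_2,f_3\},&1<q<\infty,\\ \min\{f_1,f_4\},&q=\infty.\end{cases}$$

**Theorem 1.** *For every $q\in(1,\infty]$ and all $n,d\ge2$,*
$$G_q(n,d)\asymp F_q(n,d)/n .$$

The theorem follows from Propositions 1 and 2 below. Taking the supremum over $d$ gives a statement that also covers clouds in a Hilbert space.

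**Corollary 1** (Dimension-free case). *For all $n\ge2$,*
$$\sup_dG_q(n,d)\asymp\begin{cases}\big(n(\log n)^{1/p}\big)^{-1/(p+1)},&1<q<\infty,\\ (n\log n)^{-3/7},&q=\infty.\end{cases}$$

We draw three conclusions. First, Birkhoff's theorem survives up to a polynomially small error in any dimension, although sampling errors in $\mathcal S_1$ can decay only logarithmically.

Second, the dimension matters only up to a threshold. Ignoring logarithms, the gap for SRW grows like $d^2/n$ until $d=n^{2/7}$ and then stays constant. For finite $q$ there are two transitions, at $d=n^{q/(4q-1)}$ and $d=n^{p/(p+1)}$.

Finally, the exponent $1/(p+1)$ increases to $1/2$ as $q\to\infty$, and then drops to $3/7$. The reason is smoothness. A small traceless perturbation of a multiple of the identity changes a finite Schatten norm to second order, but changes the operator norm to first order. In particular, the constants in Theorem 1 cannot be uniform in $q$.

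### 3.3. Proposed rounding strategy

The upper bound holds for every plan, so it applies equally to approximate and regularized solutions.

**Proposition 1.** *Let $q\in(1,\infty]$ and $n,d\ge2$. For all clouds in the unit ball and every $P\in\mathcal D_n$, there is a permutation $\rho$ with*
$$\|U_\rho\|_q-\|U_P\|_q\lesssim F_q(n,d).$$

*Proof idea.* It suffices to round the average of two permutations. We cut their alternating cycles into $m$ pieces and keep one of the two permutations on each piece. At most $m$ targets are then used twice, and as many are unused. We show that, if these two sets of defects look alike after Gaussian smoothing, they can be repaired at cost $m/(\log m)^{1/p}$ rather than $m$.

It remains to make the choices on the pieces. For finite $q$, random choices cost $(n/m)\min(m,d)^{1/q}$. For $q=\infty$ we obtain $(n/m)m^{1/4}$, from a Kadison–Singer theorem when the top eigenvalue is small and from Banaszczyk's theorem when it is large. Optimizing $m$ gives $f_2$, $f_3$ and $f_4$. Placing $m\asymp d^2$ cuts by the Hobby–Rice theorem gives $f_1$. See Section B. □

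### 3.4. Worst-case point clouds

One family of examples, with two parameters, attains all the regimes.

**Proposition 2.** *Let $q\in(1,\infty]$. Put $\kappa=1$ if $q<\infty$ and $\kappa=1/2$ if $q=\infty$. There is $h_0=h_0(q)$ such that, for all integers $h\ge h_0$ and $1\le b\le h$, the conditions*
$$d\ge4h,\qquad n\ge3\,h\,b^{1+\kappa}\,(h/\log h)^{1/p}\tag{1}$$
*imply $nG_q(n,d)\gtrsim hb/(\log h)^{1/p}$.*

*Proof idea.* To each edge of a $b$-regular bipartite graph on $h+h$ vertices we attach a closed loop of alternating sources and targets. The plan sends half of each source to each of its two neighbours. In a first block of $O(\log h)$ coordinates, the loops are slowly moving, well separated curves. A permutation must either pay in this block or rotate most loops essentially by one step, forwards or backwards. A second block records these orientations as the entries of an $h\times h$ matrix, whose Frobenius norm is large for every choice of orientations. See Section C. □

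For SRW we take $b=h$. Up to logarithms, $h^{7/2}$ points then force a total excess of $h^2$, which is the origin of the exponent $3/7=1-4/7$.

## 4. Conclusion

We determined the worst-case cost of forbidding mass splitting in minimax OT with Mahalanobis costs, for every sample size, dimension and Schatten exponent. The rounding theorem is an existence statement, and we make no claim about its running time. Attaining all the bounds in polynomial time, and describing the crossover when $q$ grows with $n$, are left open.

---

# Supplementary Material

## A. Quoted Results

**(R1)** (Ball et al., 1994) For $2\le q<\infty$ and matrices $X,Y$,
$$\Big(\tfrac12\|X+Y\|_q^q+\tfrac12\|X-Y\|_q^q\Big)^{2/q}\le\|X\|_q^2+(q-1)\|Y\|_q^2 .$$

**(R2)** (Lust-Piquard, 1986) For $2\le q<\infty$, symmetric matrices $A_t$ and independent uniform signs $s_t$, we have $\mathbb E\|\sum s_tA_t\|_q^2\lesssim\|\sum A_t^2\|_{q/2}$.

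**(R3)** (Bownik, 2023, Theorem 1.2) If $H_1,\dots,H_m$ are PSD with traces at most $c$, there are signs with
$$\Big\|\sum s_tH_t\Big\|_\infty\le4\max\Big\{c^2,\;c\,\Big\|\sum H_t\Big\|_\infty\Big\}^{1/2}.$$
This is an arbitrary-rank form of the theorem of Marcus et al. (2015). The rank restriction was first removed by Cohen and by Brändén; see Brändén (2018).

**(R4)** (Banaszczyk, 1998) Let $K$ be a convex body of standard Gaussian measure at least $1/2$ in a Euclidean space. If $|u_t|\le1$ for all $t$, there are signs with $\sum s_tu_t\in5K$.

**(R5)** (Hobby & Rice, 1965) Given $k$ integrable real functions on an interval, some $\pm1$-valued function with at most $k$ sign changes is orthogonal to all of them.

**(R6)** (Johnson & Lindenstrauss, 1984) Any $J\ge2$ vectors in the unit ball of a Hilbert space can be mapped into $\mathbb R^k$ so that every inner product changes by $O(\sqrt{(\log J)/k})$.

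## B. Proof of Proposition 1

All clouds in this section lie in the unit ball of $\mathbb R^d$.

### B.1. Reduction to two permutations

We round one binary digit at a time, as in Lovász et al. (1986). Let $\mathcal E(U',U)$ denote either $\|U'\|_q-\|U\|_q$ or $\|U'-U\|_2$.

**Lemma 1.** *Suppose that for all $N\ge n$, all $N$-point clouds and all permutations $\sigma,\tau$, some permutation $\rho$ satisfies $\mathcal E(U_\rho,\frac12(U_\sigma+U_\tau))\le f(N)$. Then for all $n$-point clouds and every $P\in\mathcal D_n$, some permutation $\rho$ satisfies*
$$\mathcal E(U_\rho,U_P)\le\sum_{j\ge0}2^{-j}f(2^jn).$$

*Proof.* By Birkhoff's theorem, matrices with dyadic entries are dense in $\mathcal D_n$. By continuity we may therefore assume that $2^{j+1}P$ is an integer matrix for some $j\ge0$. It describes a $2^{j+1}$-regular bipartite multigraph.

Replace each vertex by $2^j$ copies at the same location, and give two of its edges to each copy. The new multigraph is bipartite and $2$-regular. It is thus the union of two perfect matchings $\sigma,\tau$ between clouds of $2^jn$ points, and $\frac12(U_\sigma+U_\tau)=2^jU_P$.

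Take $\rho$ from the hypothesis and merge the copies again. This gives $P'\in\mathcal D_n$ with $2^jP'$ integral and $U_\rho=2^jU_{P'}$. Hence $\mathcal E(U_{P'},U_P)\le2^{-j}f(2^jn)$. Repeat down to $j=0$ and use the triangle inequality for $\mathcal E$. □

Now fix two permutations of $N$ points. After relabelling, $\sigma$ is the identity and every cycle of $\tau$ has the form $(a,a+1,\dots,a')$. Put
$$B_a^+=(x_a-y_a)^{\otimes2},\quad B_a^-=(x_a-y_{\tau(a)})^{\otimes2},\quad A_a=\tfrac12(B_a^+-B_a^-),\quad S=\tfrac12(U_\sigma+U_\tau).$$
For $\varepsilon\in[-1,1]^N$, let
$$U(\varepsilon)=S+\sum_a\varepsilon_aA_a,\qquad\delta_a=\tfrac12(\varepsilon_a-\varepsilon_{\tau^{-1}(a)}).$$
We say that $\varepsilon$ has *$m$ pieces* if it is constant on each of at most $m$ intervals partitioning $\{1,\dots,N\}$. In that case at most $2m$ of the $\delta_a$ are nonzero. Indeed, if $\delta_a\ne0$, then $a$ begins an interval or begins a cycle that is not contained in one interval.

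If $\varepsilon$ is a sign vector with $m$ pieces, send $x_a$ to $y_a$ when $\varepsilon_a=1$ and to $y_{\tau(a)}$ otherwise. This map has displacement matrix $U(\varepsilon)$ and uses $y_a$ exactly $1+\delta_a$ times. The sets $D_\pm=\{a:\delta_a=\pm1\}$ have a common size $k\le m$, and $x_a$ is sent to $y_a$ for every $a\in D_+$.

Given a bijection $\pi:D_+\to D_-$, redirect each such $x_a$ to $y_{\pi(a)}$. We obtain a permutation $\rho$ with
$$U_\rho=U(\varepsilon)+E_\pi,\qquad E_\pi=\sum_{a\in D_+}\big[(x_a-y_{\pi(a)})^{\otimes2}-(x_a-y_a)^{\otimes2}\big],\qquad\|E_\pi\|_1\le8m.\tag{2}$$

The next lemma is the random-arc argument of Arora et al. (2002) in the Frobenius norm.

**Lemma 2.** *For every $n\ge1$ and $P\in\mathcal D_n$, some permutation $\rho$ satisfies $\|U_\rho-U_P\|_2\lesssim n^{2/3}$.*

*Proof.* For two permutations of $N$ points, take $m=\lceil N^{2/3}\rceil$ intervals of at most $2N/m$ points each, and give them independent uniform signs. Since $\|A_a\|_2\le4$, we have $\mathbb E\|U(\varepsilon)-S\|_2^2\le64N^2/m$. By (2), some $\rho$ has $\|U_\rho-S\|_2\le8N/\sqrt m+8m\lesssim N^{2/3}$. Apply Lemma 1. □

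### B.2. Repairing balanced defects

We compare the two sets of defects through an $L^2$ distance after Gaussian smoothing, a device used for empirical measures by Goldfeld et al. (2020).

Fix $m\ge2$ and put $r=(\log m)/20$. Let $z_a=(x_a,y_a)\in\mathbb R^{2d}$, so that $|z_a|^2\le2$. Let $\mathcal N_z$ be the Gaussian law with mean $z$ and covariance $I/r$, and define
$$w(z)=e^{-r}\,\frac{d\mathcal N_z}{d\mathcal N_0}\in L^2(\mathcal N_0),\qquad w_a=w(z_a).$$
A Gaussian integral gives
$$\langle w(z),w(z')\rangle=e^{r(\langle z,z'\rangle-2)},\tag{3}$$
and in particular $\|w_a\|\le1$.

**Lemma 3.** *Let $\varepsilon$ be a sign vector with $m$ pieces such that $\|\sum_a\delta_aw_a\|\lesssim m^{9/10}$. Then some bijection $\pi$ satisfies $\|E_\pi\|_q\lesssim m/(\log m)^{1/p}$.*

*Proof.* We may assume $k\ge1$. Let $\eta$ be the total variation distance between the two mixtures $\frac1k\sum_{a\in D_\pm}\mathcal N_{z_a}$. By the Cauchy–Schwarz inequality,
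$$k\eta\le e^r\Big\|\sum_a\delta_aw_a\Big\|\lesssim m^{19/20}.$$
So $\theta:=\eta+1/r$ satisfies $k\theta\lesssim m/\log m$.

Take a maximal coupling of the mixtures, and draw each mixture label from its conditional law. This yields random pairs $(a,g)$ and $(a',g')$ with laws $\mathrm{Unif}(D_+)\otimes\mathcal N_0$ and $\mathrm{Unif}(D_-)\otimes\mathcal N_0$, such that
$$\omega=(z_a+g)-(z_{a'}+g')$$
vanishes with probability $1-\eta$. For a unit vector $v$,
$$\langle v,\omega\rangle^2\le3\big(8\cdot\mathbf 1_{\omega\ne0}+\langle v,g\rangle^2+\langle v,g'\rangle^2\big).$$
Hence $\mathbb E\langle v,\omega\rangle^2\lesssim\theta$ and $\mathbb E|\langle v,\omega\rangle|\lesssim\sqrt{\eta\theta}\le\theta$.

The vector $\xi=z_a-z_{a'}=\omega-g+g'$ therefore satisfies $\mathbb E\langle v,\xi\rangle^2\lesssim\theta$. Since $g$ is independent of $a$, and $g'$ of $a'$, we have for unit vectors $u,v$
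$$\mathbb E\langle u,z_a\rangle\langle v,\xi\rangle=\mathbb E\langle u,z_a\rangle\langle v,\omega\rangle+\mathbb E\langle u,\xi\rangle\langle v,g'\rangle .$$
Both terms on the right are $O(\theta)$, the second by Cauchy–Schwarz. Thus
$$\|\mathbb E\,z_a\xi^T\|_\infty+\|\mathbb E\,\xi\xi^T\|_\infty\lesssim\theta.$$

Write $x_a-y_{a'}=(x_a-y_a)+(y_a-y_{a'})$. The two summands are the images of $z_a$ and $\xi$ under fixed linear maps of norm at most $\sqrt2$. Consequently
$$\bar E=k\,\mathbb E\big[(x_a-y_{a'})^{\otimes2}-(x_a-y_a)^{\otimes2}\big]$$
satisfies $\|\bar E\|_\infty\lesssim k\theta\lesssim m/\log m$.

The law of $(a,a')$, multiplied by $k$, is a doubly stochastic matrix on $D_+\times D_-$. Lemma 2 rounds it to a bijection $\pi$ with $\|E_\pi-\bar E\|_2\lesssim m^{2/3}$. So $\|E_\pi\|_\infty\lesssim m/\log m$, and we conclude with (2) and $\|E_\pi\|_q\le\|E_\pi\|_1^{1/q}\|E_\pi\|_\infty^{1/p}$. □

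### B.3. Choosing the signs

**Lemma 4.** *For $t=1,\dots,m$, let $B_t^\pm$ be any PSD $d\times d$ matrices of trace at most $1$, and let $v_t$ lie in the unit ball of a Hilbert space. Put $S=\frac12\sum_t(B_t^++B_t^-)$ and $A_t=\frac12(B_t^+-B_t^-)$. There are signs $s_t$ with $\|\sum s_tv_t\|\lesssim m^{3/4}$ such that $\Delta=\sum s_tA_t$ satisfies*
$$\|S+\Delta\|_q-\|S\|_q\lesssim R(m):=\begin{cases}\min(m,d)^{1/q},&1<q<\infty,\\ m^{1/4},&q=\infty.\end{cases}$$

*Proof.* Write $R=R(m)$ and $S_t=\frac12(B_t^++B_t^-)$. We have $\operatorname{Tr}S\le m$ and $\|A_t\|_2\le1$. Moreover $A_t^2\preceq\frac12((B_t^+)^2+(B_t^-)^2)\preceq S_t$, so $\sum A_t^2\preceq S$.

*Finite $q$.* We claim that independent uniform signs satisfy
$$\mathbb E\|S+\Delta\|_q-\|S\|_q\lesssim R.\tag{4}$$
This suffices. Indeed, $Z=\frac12(\|S+\Delta\|_q+\|S-\Delta\|_q)-\|S\|_q$ is nonnegative with mean $O(R)$, and $\mathbb E\|\sum s_tv_t\|^2\le m$. Markov's inequality gives an outcome with $Z\lesssim R$ and $\|\sum s_tv_t\|\lesssim\sqrt m$. Either this outcome or its negative proves the lemma.

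To prove (4), let $\lambda_i$ be the eigenvalues of $S$ and let $\gamma_i=\min(1,\lambda_i^{1/q})$. Then $\sum\gamma_i^q\le R^q$.

Suppose $1<q\le2$. Write $Y=S+\Delta=\sum Y_t$, where the matrices $Y_t=B_t^{s_t}\preceq I$ are independent. The function $x^{q-1}$ is operator monotone and operator concave, so
$$\mathbb E\operatorname{Tr}Y^q\le\sum_t\mathbb E\operatorname{Tr}\big[Y_t(Y-Y_t+I)^{q-1}\big]\le\sum_t\operatorname{Tr}\big[S_t(S+I)^{q-1}\big]=\sum_i\lambda_i(\lambda_i+1)^{q-1}.$$
Treating $\lambda_i\ge1$ and $\lambda_i<1$ separately, we see that each term is at most $(\lambda_i+2\gamma_i)^q$. The inequalities of Jensen and Minkowski give $\mathbb E\|Y\|_q\le\|S\|_q+2R$.

Suppose $2<q<\infty$. Then $\lambda_i\le\lambda_i\gamma_i+\gamma_i^2$, so Hölder's inequality gives $\|S\|_{q/2}\le R\|S\|_q+R^2$. By (R1), (R2) and the symmetry of $\Delta$,
$$(\mathbb E\|S+\Delta\|_q)^2\le\|S\|_q^2+O(R\|S\|_q+R^2),$$
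which implies (4).

*The case $q=\infty$, small top eigenvalue.* Let $\Lambda=\|S\|_\infty$, and let $C_0\ge1$ be an absolute constant to be fixed below. Suppose $\Lambda\le C_0\sqrt m$. Working in the span of the $v_t$, apply (R3) to
$$H_t=B_t^+\oplus B_t^-\oplus m^{-1/2}(1,v_t)^{\otimes2}.$$
The traces are at most $4$ and $\|\sum H_t\|_\infty\le2C_0\sqrt m$, so there are signs with $\|\sum s_tH_t\|_\infty\lesssim m^{1/4}$. The first two blocks give $\|\Delta\|_\infty\lesssim m^{1/4}$. The first column of the third block gives $\|\sum s_tv_t\|\lesssim m^{3/4}$.

*The case $q=\infty$, large top eigenvalue.* Suppose $\Lambda>C_0\sqrt m$. Let $Q$ be the spectral projection of $S$ for the eigenvalues above $\Lambda/2$. Its rank is at most $2m/\Lambda$.

Consider the orthogonal sum of $\mathbb R^m$ and the space of symmetric operators on the range of $Q$, equipped with the Frobenius norm. It contains the vectors $(e_t,QA_tQ)$, of norm at most $\sqrt2$. Adjoining the basis vectors $e_t$ to control the signs themselves is an idea used by Harshaw et al. (2024).

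A standard Gaussian vector $(g,W)$ of this space satisfies $\mathbb E\|\sum g_tv_t\|^2\le m$, and $\mathbb E\|W\|_\infty\lesssim\sqrt{m/\Lambda}$ by the usual bound for Gaussian symmetric matrices. Wick's formula and $\operatorname{Tr}(A_tA_{t'}A_tA_{t'})\le\operatorname{Tr}(A_t^2A_{t'}^2)$ give
$$\mathbb E\Big\|\sum g_tA_t\Big\|_4^4\le3\operatorname{Tr}\Big(\sum A_t^2\Big)^2\le3\operatorname{Tr}S^2\le3\Lambda m .$$
By Markov's inequality, for a large absolute constant $C$ the convex set
$$\Big\{(g,W):\ \Big\|\sum g_tv_t\Big\|\le C\sqrt m,\ \ \|W\|_\infty\le C\sqrt{m/\Lambda},\ \ \Big\|\sum g_tA_t\Big\|_\infty\le C(\Lambda m)^{1/4}\Big\}$$
has Gaussian measure at least $3/4$. Intersect it with a large ball and apply (R4). We obtain signs with
$$\Big\|\sum s_tv_t\Big\|\le C_1\sqrt m,\qquad\|Q\Delta Q\|_\infty\le C_1\sqrt{m/\Lambda},\qquad\|\Delta\|_\infty\le C_1(\Lambda m)^{1/4},$$
where $C_1\ge1$ does not depend on $C_0$. Since $m\le\Lambda^2/C_0^2$ and $\Lambda\ge1$, the choice $C_0=16C_1^2$ ensures $\|\Delta\|_\infty\le\Lambda/4$.

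For a unit vector $u$, put $\beta=|u-Qu|$. Then
$$u^T(S+\Delta)u\le\Lambda-\tfrac\Lambda2\beta^2+\|Q\Delta Q\|_\infty+2\beta\|\Delta\|_\infty+\tfrac\Lambda4\beta^2\le\Lambda+\|Q\Delta Q\|_\infty+\frac{4\|\Delta\|_\infty^2}{\Lambda}.$$
As $S+\Delta$ is PSD, it follows that $\|S+\Delta\|_\infty-\Lambda\lesssim\sqrt{m/\Lambda}\le m^{1/4}$. □

### B.4. The bounds $f_2$, $f_3$ and $f_4$

We return to the two permutations of Section B.1. For any vectors $\phi_a$, summation by parts gives
$$\sum_a\delta_a\phi_a=\tfrac12\sum_a\varepsilon_a(\phi_a-\phi_{\tau(a)}).\tag{5}$$
Let $2\le m\le N$, and take a partition into intervals $I_1,\dots,I_m$ of at most $2N/m$ points each. Apply Lemma 4 to the matrices $\frac m{8N}\sum_{a\in I_t}B_a^\pm$ and the vectors $v_t=\frac14\sum_{a\in I_t}(w_a-w_{\tau(a)})$. We have $\|v_t\|\le1$, because complete cycles contribute zero and the at most two partial cycles in $I_t$ telescope.

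Set $\varepsilon=s_t$ on $I_t$. By (5), Lemma 3 applies, and (2) yields a permutation with
$$\|U_\rho\|_q-\|S\|_q\lesssim\frac m{(\log m)^{1/p}}+\frac NmR(m).\tag{6}$$

Write $L_N=(\log N)^{1/p}$, and let $f_i(N)$ denote $f_i$ with $N$ in place of $n$. Take $m$ to be the integer part of
$$(Nd^{1/q}L_N)^{1/2},\qquad(NL_N)^{p/(p+1)},\qquad\text{or}\qquad(N\log N)^{4/7}.$$
We use the first choice when $q<\infty$ and $d\le N$, the second when $q<\infty$, and the third when $q=\infty$. For $N$ larger than a constant depending on $q$, each choice has $2\le m\le N$ and $\log m\asymp\log N$. The right side of (6) is then of order at most $f_2(N)$, $f_3(N)$ or $f_4(N)$, respectively. For bounded $N$ these bounds are trivial, since $\|U_\rho\|_q\le4N$.

In each case $f_i(2^jn)\le2^{cj}f_i(n)$ with $c=c(q)<1$, so the series in Lemma 1 is $O(f_i(n))$. This proves the bounds $f_3$ and $f_4$, and the bound $f_2$ when $d\le n$. When $d>n$ we have $f_3\lesssim f_2$, because $p/(p+1)<1-1/(2p)$ for $p>1$.

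### B.5. The bound $f_1$

Let $m=5d^2$, with $r$ and $w_a$ as in Section B.2. The ball of radius $\sqrt2$ in $\mathbb R^{2d}$ has a $(1/d)$-net of size at most $(4d)^{2d}$. On this ball the kernel (3) is $\sqrt2r$-Lipschitz in each variable. Apply (R6) to the images of the net under $w$, and let $\phi_a\in\mathbb R^{d^2}$ be the vector assigned to a net point nearest to $z_a$. Then, for all $a,a'$,
$$|\langle\phi_a,\phi_{a'}\rangle-\langle w_a,w_{a'}\rangle|\lesssim\sqrt{\frac{\log d}d}+\frac{\log d}d\lesssim d^{-2/5}.\tag{7}$$

Apply (R5) to the $2d^2$ coordinates of the step function on $(0,N]$ that equals $(A_a,\phi_a-\phi_{\tau(a)})$ on $(a-1,a]$. Let $\bar\varepsilon_a$ be the mean of the resulting sign function on $(a-1,a]$, and let $\bar\delta$ be the corresponding defect vector. By construction and (5),
$$U(\bar\varepsilon)=S,\qquad\sum_a\bar\delta_a\phi_a=0 .$$
At most $2d^2$ coordinates of $\bar\varepsilon$ lie strictly between $-1$ and $1$. Making each of them a singleton, we get a partition into at most $4d^2+1\le m$ intervals on which $\bar\varepsilon$ is constant. Thus $\sum|\bar\delta_a|\le2m$, and (7) gives
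$$\Big\|\sum_a\bar\delta_aw_a\Big\|\lesssim m\,d^{-1/5}\lesssim m^{9/10}.$$

Round the fractional coordinates independently to signs $\varepsilon_a$ with means $\bar\varepsilon_a$. The vector $\varepsilon$ still has $m$ pieces. By independence and (5),
$$\mathbb E\Big[\|U(\varepsilon)-S\|_2^2+\Big\|\sum_a(\delta_a-\bar\delta_a)w_a\Big\|^2\Big]\lesssim d^2 .$$
Fix an outcome for which both norms are $O(d)$. Then Lemma 3 applies, and $\|U(\varepsilon)-S\|_q\le\sqrt d\,\|U(\varepsilon)-S\|_2\lesssim d^{3/2}$. By (2), some permutation satisfies
$$\|U_\rho\|_q-\|S\|_q\lesssim d^{3/2}+\frac{d^2}{(\log d)^{1/p}}\lesssim f_1 .$$
This bound does not depend on $N$, so Lemma 1 completes the proof of Proposition 1. ∎

## C. Proof of Proposition 2

The auxiliary notation of this section is independent of Section B. Throughout, $h$ is large in terms of $q$. With a large absolute constant $C$, put
$$T=hb,\qquad r=\lceil C\log h\rceil,\qquad\alpha=(r/h)^{1/(2p)},\qquad s=2\sin(\alpha/2)\in[\alpha/2,\alpha].$$
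Let $N$ be the least even integer with $N\ge b^\kappa/\alpha^2$. Then $\alpha\to0$ as $h\to\infty$, and $\alpha^{-2}\le N\le h^2+2$. Condition (1) gives $TN\le n$ and $2r+2h\le d$.

### C.1. Separated loops

Let $\Theta$ be the set of multiples of $\pi/N$ in $[\alpha,2\alpha]$. Given $\theta_1,\dots,\theta_r\in\Theta$ and phases $\varphi_{t,l}$, define, for $1\le t\le T$ and $k\in\mathbb Z/2N\mathbb Z$,
$$u_k^t=\frac1{\sqrt r}\Big(a_l\,e^{\mathrm i(k\theta_l+\varphi_{t,l})}\Big)_{l\le r}\in\mathbb C^r=\mathbb R^{2r},\qquad a_l=\frac{\sin(\alpha/2)}{\sin(\theta_l/2)}\in[\tfrac12,1].$$
We have $\frac14\le|u_k^t|^2\le1$. Every complex coordinate of $u^t_{k+1}-u^t_k$ has modulus $s/\sqrt r$.

**Lemma 5.** *Let $c=1/400$. One can choose distinct $\theta_l$ and phases so that:*

1. *$|u^t_k-u^t_{k+j}|^2\ge s^2+c(|j|-1)/N$ for all $t,k$ and all odd $j$ with $|j|<N$;*
2. *$|u_k^t|^2\ge s^2+c$, and $|u_k^t-u_{k'}^{t'}|^2\ge s^2+c$ whenever $t\ne t'$.*

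*Proof.* Choose all frequencies and phases independently and uniformly. The size $K$ of $\Theta$ is at least $N\alpha/\pi-1\gtrsim1/\alpha$. So the frequencies are distinct with probability at least $1-r^2/K$, which tends to $1$. We have
$$|u^t_k-u^t_{k+j}|^2=\frac{s^2}r\sum_l\frac{\sin^2(j\theta_l/2)}{\sin^2(\theta_l/2)}\ge\frac1r\sum_l\sin^2(j\theta_l/2).\tag{8}$$

Point 1 is an equality for $|j|=1$. For $3\le|j|\le\pi/(2\alpha)$, we have $|j|\theta_l/2\le\pi/2$, so each ratio in (8) is at least $4j^2/\pi^2\ge|j|$. Point 1 then follows from $s^2\ge1/(4N)$.

Let $\pi/(2\alpha)<|j|<N$, and put $x=|j|\pi/(2N)$. For large $h$ we have $1/(2K)\le x\le\pi/2$, and
$$|\mathbb E\,e^{\mathrm ij\theta_l}|=\frac{|\sin Kx|}{K\sin x}.$$
For $x\ge\pi/K$ this is at most $\pi/(2Kx)\le1/2$. On $(0,\pi/K]$ it is decreasing, being the average of the functions $\cos((K-1-2i)x)$ over $0\le i<K$. Its value at $1/(2K)$ tends to $2\sin\frac12<0.96$. Hence $\mathbb E\sin^2(j\theta_l/2)\ge1/100$ for large $h$.

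By Hoeffding's inequality, the right side of (8) is at least $1/200$ except with probability $e^{-r/20000}$. Since $s\to0$, this gives point 1 for the given $j$.

For point 2, condition on the frequencies. If $t\ne t'$, the real inner product of $u^t_k$ and $u^{t'}_{k'}$ is an average of $r$ independent centred variables in $[-1,1]$. It is at most $1/8$ except with probability $e^{-r/128}$. In that case the squared distance is at least $1/4\ge s^2+c$. Also $|u^t_k|^2\ge1/4$.

There are at most $h^{11}$ events to consider, so a union bound finishes the proof if $C$ is large. □

### C.2. The clouds and a fractional plan

Identify the indices $t$ with the edges of a simple $b$-regular bipartite graph on $h+h$ vertices. For $t=(i,i')$, put
$$z_k^t=\big(u^t_k,\ \varrho\cos(k\pi/2)\,e_i,\ \varrho\sin(k\pi/2)\,e_{i'}\big)\in\mathbb R^{2r}\oplus\mathbb R^h\oplus\mathbb R^h,\qquad\varrho^2=\frac{s^2}{2\alpha^2}.$$
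This is well defined because $4$ divides $2N$. The point $z^t_k$ is a source if $k$ is even and a target if $k$ is odd. Add $n-TN$ sources and as many targets at the origin. All points have norm at most $2$, so rescaling to the unit ball only divides the gap by $4$.

Let $P$ send half of each source $z_k^t$ to each of $z^t_{k\pm1}$, and match the points at the origin with each other. Then
$$U_P=\tfrac12\sum_{t,k}(z^t_{k+1}-z^t_k)^{\otimes2}.$$
For fixed $t$, the nonzero coordinates of these increments are sinusoids in $k$, with frequencies $\theta_1,\dots,\theta_r,\pi/2$. The frequencies are distinct multiples of $\pi/N$ in $(0,\pi)$. The two coordinates sharing a frequency have equal amplitudes and phases differing by $\pi/2$. So the coordinates are pairwise orthogonal as functions of $k$, and
$$U_P=\frac{TNs^2}{2r}I_{2r}\ \oplus\ \varrho^2Nb\,I_{2h}.$$
By the choice of $\alpha$ and $\varrho$, both blocks have Schatten $q$-norm
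$$\Lambda=TNs^2(2r)^{-1/p}\gtrsim T\,b^\kappa\,r^{-1/p}.\tag{9}$$
Thus $\|U_P\|_q=2^{1/q}\Lambda$.

### C.3. Every permutation pays

Fix a permutation $\sigma$. Let $X$ and $Y$ be the diagonal blocks of $U_\sigma$ on $\mathbb R^{2r}$ and $\mathbb R^{2h}$.

Define the *slack* of a source on a loop as its squared displacement in $\mathbb R^{2r}$ minus $s^2$. By Lemma 5, it is nonnegative, and it is at least $c$ if the source is sent outside its loop. Let $\zeta_t$ be the total slack on loop $t$, and let $\zeta=\sum_t\zeta_t$. Hölder's inequality gives
$$\|X\|_q\ge(2r)^{-1/p}\operatorname{Tr}X\ge\Lambda+(2r)^{-1/p}\zeta.\tag{10}$$

Sources vanish on the last copy of $\mathbb R^h$, and targets on the first. Hence
$$Y=\varrho^2\begin{pmatrix}NbI_h&-B\\-B^T&NbI_h\end{pmatrix},$$
where each matched pair of loop points contributes $\pm1$ to one entry of $B$. The eigenvalues of $Y$ are $\varrho^2Nb(1\pm\beta_i)$, where $\beta_1,\dots,\beta_h$ are the singular values of $B/(Nb)$. They lie in $[0,1]$ because $Y$ is PSD. By convexity, $\|Y\|_q\ge\Lambda$.

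Deleting off-diagonal blocks does not increase a Schatten norm. So $\|U_\sigma\|_q\ge2^{1/q}\cdot\frac12(\|X\|_q+\|Y\|_q)$, and therefore
$$\|U_\sigma\|_q-\|U_P\|_q\ge\tfrac12(\|X\|_q-\Lambda)+\tfrac12(\|Y\|_q-\Lambda).\tag{11}$$
Both terms are nonnegative. It suffices to show that one of them is $\gtrsim Tr^{-1/p}$. If $\zeta\ge cT/6$, this follows from (10). Assume from now on that $\zeta<cT/6$.

Let $B'_t$ be the contribution to the entry $B_t$ from pairs matched inside loop $t$. We claim that
$$|B'_t|\ge N(1-2\zeta_t/c).\tag{12}$$
This is trivial if some source leaves the loop, since then $\zeta_t\ge c$. Otherwise $\sigma$ maps the even residues $k$ bijectively to the odd residues $k+j_k$, where $j_k$ is odd and $|j_k|<N$. Summing the residues shows that $\sum_kj_k\equiv N\pmod{2N}$, so $|\sum_kj_k|\ge N$.

The pair $(k,k+j_k)$ contributes $\cos(k\pi/2)\sin((k+j_k)\pi/2)=\sin(j_k\pi/2)$. For odd $j$ we have $|j-\sin(j\pi/2)|\le2(|j|-1)$. Hence
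$$|B'_t|\ge N-2\sum_k(|j_k|-1),$$
and point 1 of Lemma 5 gives (12).

At most $\zeta/c$ matched pairs join different loops. Summing over the $T$ edges of the graph, we get
$$\sum_t|B_t|\ge NT-\frac{2N\zeta}c-\frac\zeta c\ge\frac{NT}2 .$$
By Cauchy–Schwarz, $\|B\|_2^2\ge N^2T/4$. Equivalently,
$$\frac1h\sum_i\beta_i^2\ge\frac1{4b}.$$

If $q=\infty$, then $\|Y\|_\infty-\Lambda=\Lambda\max_i\beta_i\ge\Lambda/(2\sqrt b)$.

If $q<\infty$, there is $c_q>0$ such that $\frac12((1+\beta)^q+(1-\beta)^q)\ge1+c_q\beta^2$ on $[0,1]$, by strict convexity and a Taylor expansion at $0$. Hence $\|Y\|_q\ge\Lambda(1+c_q/(4b))^{1/q}$.

In both cases (9) gives
$$\|Y\|_q-\Lambda\gtrsim\Lambda/b^\kappa\gtrsim Tr^{-1/p}.$$
By (11), every permutation satisfies $\|U_\sigma\|_q-\|U_P\|_q\gtrsim hb/(\log h)^{1/p}$. ∎

## D. Proof of Theorem 1

The upper bound is Proposition 1 applied to an optimal plan. For the lower bound we may assume that $n$ and $d$ are both large in terms of $q$. Otherwise $F_q(n,d)\lesssim1$, and Example 1 suffices.

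Let $q=\infty$. Take $b=h$, with $h\ge h_0$ the largest integer satisfying (1), that is, $4h\le d$ and $3h^{7/2}/\log h\le n$. Then either $h\asymp d$ or $h\asymp(n\log n)^{2/7}$. The bound $h^2/\log h$ of Proposition 2 is of order $f_1$ in the first case and $f_4$ in the second.

Let $q<\infty$. Take the largest $h\ge h_0$ for which (1) holds with $b=1$, and then the largest $b\le h$ for which it still holds. There are three cases.

1. If $h<\lfloor d/4\rfloor$, then $h(h/\log h)^{1/p}\asymp n$. So $h\asymp(nL)^{p/(p+1)}$, and $hb/(\log h)^{1/p}\gtrsim h/L\asymp f_3$.
2. If $h=\lfloor d/4\rfloor$ and $b=h$, then $hb/(\log h)^{1/p}\asymp f_1$.
3. If $h=\lfloor d/4\rfloor$ and $b<h$, then $hb^2(h/\log h)^{1/p}\asymp n$. Since $h\le n$,
$$\frac{hb}{(\log h)^{1/p}}\asymp\Big(\frac{n\,h^{1/q}}{(\log h)^{1/p}}\Big)^{1/2}\gtrsim f_2 .$$

In every case, Proposition 2 gives $nG_q(n,d)\gtrsim F_q(n,d)$. ∎
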